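# A Sharp Outlier Threshold for Stabilizing Unknown Fully Actuated Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Heavy-tailed models such as Student-t processes have been proposed to protect learning-based controllers from outliers. We determine how many outliers any controller can tolerate. Consider $x_{t+1}=g(x_t)+u_t+w_t$ in any dimension, where $g$ is unknown and $L$-Lipschitz with $L>1$. The disturbance has tails no heavier than a Student-t law with $\nu$ degrees of freedom, and each state measurement is an arbitrary, unflagged outlier with probability at most $p<1/2$. For $\eta\ge1$, let $\theta=\max\{1/2,\eta/\nu\}$ and $\Theta=L^\eta[p^\theta(1-p)^{1-\theta}+p^{1-\theta}(1-p)^\theta]$. If $\Theta<1$, one randomized controller, designed from $L,p,\nu,\eta$, keeps the time average of $|x_t|^\eta$ almost surely bounded for every such system. It learns from a single corrupted trajectory. If $\Theta>1$, no controller achieves this in the worst case, even when $g$ is known and linear. Thus ignorance of the dynamics does not move the threshold. The same formula, with the spectral radius in place of $L$, governs known stabilizable linear systems whose full state is measured in this way.**

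## I. Introduction

A controller that learns its model online uses the same sensor for training and for feedback. When this sensor reports an abnormal value, either the reading is false or a large disturbance has moved the system. Acting on a false reading throws the state away from its target. Waiting for confirmation lets a true deviation grow. With unknown dynamics, there is initially no model against which the reading can be checked.

Uniform error bounds for learned dynamics are available for Gaussian process regression [2] and for kernel regression with non-Gaussian noise [3]. Papadimitriou and Sojoudi [1] proposed Student-t process regression to cope with outliers. They proved an error bound under the Student-t prior, propagated it through a predictive controller, and simulated a system $x_{t+1}=g(x_t)+u_t$ with up to 20% outliers in the training data. Their work raises the question studied here: for which outlier rates can unknown dynamics be controlled at all?

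For *unknown* dynamics and exact measurements, Xie and Guo [4] showed that deterministic feedback can keep all scalar $L$-Lipschitz systems bounded under bounded disturbances exactly when $L<3/2+\sqrt2$. Recent work treats vector states [5] and bounded memory [6]. Compactly parametrized model classes are handled in [7].

For *known* linear dynamics, sharp limits exist when the controller knows which measurements were lost. The scalar mean-square condition is then $pL^2<1$ [8]. Sahai and Mitter [9] related moment stability over a noisy channel to error exponents, with an encoder at the sensor. Unflagged corruptions were studied for a fixed set of attacked sensors [10], and at random times for systems without exponential instability [11]. The conflict between sensor outliers and disturbance outliers is familiar in robust filtering [12], and Student-t smoothers have been designed for both [13]. We know of no earlier exact threshold for the two together, even for a known scalar plant.

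This paper makes three contributions for fully actuated Lipschitz systems and moments of order $\eta\ge1$. We prove a limit that binds every controller. We show that a Student-t trajectory estimator reaches this limit, even under a small relative model error. Finally, we reach the same limit with no model and no prior data. The boundary case $\Theta=1$ is not decided, and we make no claim of computational efficiency.

Notation: $|\cdot|$ is a fixed norm on $\mathbb R^n$, $\mathbb B(z,R)$ is a closed ball, and $\mathbb B_R=\mathbb B(0,R)$. For a random variable, $\|X\|_b=(\mathbb E|X|^b)^{1/b}$. We write $q=1-p$. The letters $c,C$ denote positive constants that may change between lines.

## II. Problem Formulation

The system is

$$x_{t+1}=g(x_t)+u_t+w_t,\qquad x_t,u_t,w_t\in\mathbb R^n,\tag{1}$$

where $g$ is fixed, unknown and $L$-Lipschitz, $L>1$, and $x_0$ is arbitrary. At time $t$ the controller receives a measurement $y_t$, may draw fresh independent random numbers, and selects $u_t$. Let $\mathcal F_t$ contain everything generated up to and including $u_t$.

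*Assumption 2.1:* For given $p\in(0,1/2)$ and $\nu\in(0,\infty)$, there is a constant $\sigma_0>0$ such that, for all $t$ and $r>0$,

$$\mathbb P(|w_t|>r\mid\mathcal F_t)\le(\sigma_0/r)^\nu,\qquad \mathbb P(|y_{t+1}-x_{t+1}|>\sigma_0\mid\mathcal F_t,w_t)\le p .$$

We call $y_t$ an outlier, and set $o_t=1$, if $|y_t-x_t|>\sigma_0$. Otherwise $o_t=0$. The value of an outlier may be chosen by an adversary who knows $g$ and the entire past. Both noises may be biased and heteroscedastic. The controller does not know $\sigma_0$.

*Definition 2.2:* The closed loop is *$\eta$-stable* if $\limsup_{T}T^{-1}\sum_{t<T}|x_t|^\eta<\infty$ almost surely.

The threshold involves the Chernoff coefficient of two coins with biases $p$ and $q$:

$$\chi(\theta)=p^\theta q^{1-\theta}+p^{1-\theta}q^\theta,\qquad \Theta=L^\eta\,\chi\big(\max\{1/2,\eta/\nu\}\big).\tag{2}$$

Note that $\chi(\theta)=\chi(1-\theta)$, and that $\chi(\theta)\ge1$ for $\theta\ge1$. Hence $\Theta<1$ forces $\eta<\nu$.

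## III. State Estimation

The controller measures lengths in a unit $\sigma$ of its choice. Changing the unit replaces $g$ by $g(\sigma\,\cdot)/\sigma$ and $\sigma_0$ by $\sigma_0/\sigma$, and preserves $L,p,\nu$. We work in the chosen unit until Section VI-D. The constants $a,\kappa,\varepsilon$ below are fixed later.

### A. Local Models

*Definition 3.1:* A *local model* at time $t$ consists of a target $r_t$, a set $\mathcal D_t\ni r_t$, a map $\mu_t:\mathcal D_t\to\mathbb R^n$ and a number $\delta_t\ge1$, all known to the controller. Its error bar is

$$s_t(x)=\delta_t+\varepsilon|x-r_t| .$$

It is *valid* if $x_t\in\mathcal D_t$ and $|g-\mu_t|\le\kappa s_t$ on $\mathcal D_t$. We always take $r_0=0$.

Let $I_t$ be the indicator that the local models at times $0,\dots,t$ are all valid, with $I_{-1}=1$.

### B. Student-t Trajectory Estimator

At time $t$, minimize

$$\sum_{i=0}^{t-1}\Big[\tfrac12\log(1+|\omega_i|^2)+\frac{|\xi_{i+1}-\mu_i(\xi_i)-u_i-\omega_i|}{s_i(\xi_i)}+a\,\mathbf 1\{|y_{i+1}-\xi_{i+1}|>1\}\Big]\tag{3}$$

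over paths with $\xi_0=0$ and $\xi_i\in\mathcal D_i$, and over disturbances $\omega_i\in\mathbb R^n$. Select, measurably, a point within $1$ of the infimum, and set $\hat x_t=\xi_t$.

The first term is a Student-t penalty, as in [13]. The second allows for model error. The third charges a fixed price for discarding a measurement.

## IV. Student-t Estimator Motivation

This section is informal and is not used in the proofs. Suppose that a disturbance of size $J$ may have occurred $k$ steps ago. The prior odds are about $J^{-\nu}$. If outliers always support the false explanation, each measurement multiplies the odds by $q/p$ or $p/q$. This is the balance in (3) when $a\approx\log(q/p)/\nu$.

By Chernoff's bound, the best decision is wrong with probability at most about $J^{-\nu\theta}\chi(\theta)^k$, for any $\theta\in[0,1]$. A wrong decision costs $(JL^k)^\eta$. The expected cost stays bounded in $J$ and $k$ if $\theta\ge\eta/\nu$ and $L^\eta\chi(\theta)<1$. Since $\chi$ is smallest at $1/2$, this suggests (2).

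## V. Theoretical Analysis

*Theorem 5.1:* Let $L>1$, $p\in(0,1/2)$, $\nu>0$ and $\eta\ge1$.

(a) If $\Theta<1$, there is a randomized controller, depending only on $L,p,\nu,\eta$ and the normed state space, with the following property. It makes (1) $\eta$-stable for every $L$-Lipschitz $g$, every $x_0$, and all noises satisfying Assumption 2.1.

(b) If $\Theta>1$, let $g(x)=Ax$, where $A$ has spectral radius $L$; for example, $g(x)=Lx$. There are Student-t disturbances and an outlier mechanism satisfying Assumption 2.1 under which every controller, even one that knows $A$, has

$$\limsup_{t\to\infty}|x_t|^\eta/t=\infty\ \text{ a.s.},\qquad \sup_t\mathbb E|x_t|^\eta=\infty .$$

We first establish two lemmas and then prove part (b). Part (a) is completed in Section VI.

### A. Estimation Error

Assume $\Theta<1$. By continuity, choose $\eta_3\in(\eta,2\eta]$ and $\nu'\in(\eta_3,\nu)$ such that $L^{\eta_3}\chi(\theta)<1$, where now $\theta=\max\{1/2,\eta_3/\nu'\}$. Fix exponents

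$$\eta<\eta_1<\eta_2<\beta<\eta_3,\qquad 0<\alpha<1/2,\qquad \eta_2+2\alpha<\beta .$$

Set $a=\log(q/p)/\nu'$. Assumption 2.1 gives, for $\lambda\ge0$,

$$\mathbb E\big[e^{\lambda a(2o_{i+1}-1)}\mid\mathcal F_i,w_i\big]\le pe^{\lambda a}+qe^{-\lambda a}=\chi(\lambda/\nu').\tag{4}$$

Put $\Lambda=Le^{2\kappa}$, $\lambda_1=\nu'\theta+2\kappa\eta_3$, $\lambda_2=\nu'(1-\theta)+2\kappa\eta_3$ and $\nu''=\nu'+2\kappa\eta_3$. Fix $\kappa\in(0,1/2]$ so small that $\nu''<\nu$ and

$$\Lambda^{\eta_3}e^{\kappa(1+\nu)}\max\{\chi(\theta),\chi(\lambda_1/\nu'),\chi(\lambda_2/\nu')\}<1.\tag{5}$$

Define

$$W_i=(1+|w_i|^2)^{1/2},\qquad N_{\tau,t}=\sum_{i=\tau+1}^t(2o_i-1).$$

Since $\nu''<\nu$, there is $\sigma_*\in(0,1]$ such that $\sigma_0\le\sigma_*$ implies $\mathbb E[W_i^{\nu''}\mid\mathcal F_i]\le e^\kappa$.

A *gain* is a family of nonnegative $\mathcal F_t$-measurable variables $K_{t,k}$, $0\le k\le t$, with

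$$\mathbb E[K_{t,k}^{\eta_3}\mid\mathcal F_{t-k}]\le(C\rho^k)^{\eta_3}\quad\text{for some }C<\infty,\ \rho\in(0,1).$$

It acts on a nonnegative process by $(K*Z)_t=\max_{k\le t}K_{t,k}Z_{t-k}$. In the proof of part (a), constants depend only on $L,p,\nu,\eta$ and the state space unless stated otherwise.

*Lemma 5.2:* Suppose that $|x_0|\le1$, $\sigma_0\le\sigma_*$ and $0\le\varepsilon\le\kappa/2$. There is a gain $K$, with $K_{t,0}\ge1$ and constants independent of $\varepsilon$, such that for any inputs, on $\{I_t=1\}$,

$$|\hat x_t-x_t|\le\max_{k\le t}K_{t,k}\,s_{t-k}(x_{t-k}).$$

*Proof:* Let $(\xi,\omega)$ be the selected point, $e_i=|\xi_i-x_i|$, and $d_i$ the second term of (3) at index $i$. Let $\tau$ be the last $i\le t$ with $\kappa e_i\le s_i(x_i)$. It exists because $e_0\le1$. Write $k=t-\tau$ and $\bar s=s_\tau(x_\tau)$. Since each $s_i$ is $\varepsilon$-Lipschitz,

$$\tfrac12\bar s\le s_\tau(\xi_\tau)\le\tfrac32\bar s,\qquad\text{and}\qquad e_i>2,\quad s_i(\xi_i)\le2\kappa e_i\quad(\tau<i\le t).\tag{6}$$

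Suppose that $k\ge1$. Compare $(\xi,\omega)$ with the path that follows it through time $\tau$ and then uses the true states $x_{\tau+1},\dots,x_t$ and disturbances $w_\tau,\dots,w_{t-1}$. The terms with $i<\tau$ coincide.

On the remaining indices, the first terms of the competitor sum to $V=\sum_{i=\tau}^{t-1}\log W_i$. Its second term is at most $\kappa+2L/\kappa$ at $i=\tau$, by (6), and at most $\kappa$ afterwards. It pays $a$ only at outliers. The selected path pays $a$ at every other time in $(\tau,t]$, because $e_i>2$. Therefore

$$0\le\sum_{i=\tau}^{t-1}\Big[\tfrac12\log(1+|\omega_i|^2)+d_i\Big]\le S:=V+aN_{\tau,t}+\kappa k+1+\frac{2L}\kappa.\tag{7}$$

Validity and (1) give

$$e_{i+1}\le Le_i+(\kappa+d_i)s_i(\xi_i)+|\omega_i|+|w_i| .$$

For $i>\tau$, (6) and (7) bound the right side by $\Lambda e^{2\kappa d_i}e_i+e^S+e^V$. For $i=\tau$ the same bound holds with $\bar s/\kappa$ in place of $e_\tau$. Iterating and using $\bar s\ge1$, we get $e_t\le K_{t,k}\bar s$, where

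$$K_{t,k}=(k+1/\kappa)\,\Lambda^ke^{2\kappa S}(e^S+e^V)\,\mathbf 1\{S\ge0\}.$$

This also holds for $k=0$.

Now fix $k$, and define $S$ and $V$ with $\tau=t-k$. Since $\nu'\theta\ge\eta_3$, on $\{S\ge0\}$ we have

$$\big[e^{2\kappa S}(e^S+e^V)\big]^{\eta_3}\le2^{\eta_3}\big(e^{\lambda_1S}+e^{\eta_3V+\lambda_2S}\big).$$

In both exponents the total coefficient of $V$ is at most $\nu''$. Condition on one step at a time and use (4). The two exponentials have $\mathcal F_\tau$-conditional expectations at most $C[e^{\kappa(1+\nu)}\chi(\lambda_j/\nu')]^k$, for $j=1,2$ respectively. By (5), $K$ is a gain. ∎

The next lemma turns such bounds into statements about time averages.

*Lemma 5.3:* Let $K$ be a gain and $\eta\le b<b'\le\eta_3$. Let $Z\ge0$ be adapted, with $\sum_{t<T}\mathbb EZ_t^{b'}\le DT$ for all $T$. Then $Y=K*Z$ satisfies, for all $T\ge1$,

$$\sum_{t<T}\mathbb EY_t^{b'}\le C_1DT,\qquad \sum_{t<T}Y_t^b\le C_1\sum_{t<T}Z_t^b+\zeta T.$$

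Here $\zeta\ge0$ does not depend on $T$ and has $\mathbb E\zeta\le C_1D^{b/b'}$. The constant $C_1$ depends only on $b,b'$ and the constants of the gain.

*Proof:* The first claim follows from $Y_t^{b'}\le\sum_kK_{t,k}^{b'}Z_{t-k}^{b'}$. For the second, write

$$Y_t^b\le\sum_{k=0}^t(C\rho^k)^bZ_{t-k}^b+\sum_{k=1}^tQ_{t,k},\qquad Q_{t,k}=\big(K_{t,k}^b-\mathbb E[K_{t,k}^b\mid\mathcal F_{t-k}]\big)Z_{t-k}^b .$$

For fixed $k$, the $Q_{t,k}$ are martingale differences along each residue class of $t$ modulo $k$. Let $r=b'/b\in(1,2]$. By the Doob and Burkholder inequalities [14], martingale differences satisfy $\mathbb E\max_j|\sum_{i\le j}Q_i|^r\le C_r\sum_i\mathbb E|Q_i|^r$. Hence

$$\mathbb E\max_{T\le2^m}\Big|\sum_{k\le t<T}Q_{t,k}\Big|\le Ck\rho^{kb}(D2^m)^{1/r}.$$

Let $\zeta$ be the sum of these maxima over $k\ge1$ and $m\ge0$, with weights $2^{1-m}$. ∎

### B. Necessity of the Threshold

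The proof is a two-point testing argument in which the outliers report a phantom trajectory, in the spirit of Huber's least favorable pairs [15].

*Proof of Theorem 5.1(b):* In this proof, let $\theta=\max\{1/2,\eta/\nu\}$ and $\varphi=p^{1-\theta}q^\theta/\chi(\theta)\in[1/2,1)$. Either $\theta=\eta/\nu$ or $\varphi=1/2$, so

$$H:=\varphi\log\frac\varphi p+(1-\varphi)\log\frac{1-\varphi}q=\frac\eta\nu(2\varphi-1)\log\frac qp-\log\chi(\theta).\tag{8}$$

Also $H>0$, because $\varphi\ne p$.

Choose a real vector $v$ that is not annihilated by a left eigenvector of $A$ whose eigenvalue has modulus $L$. Then $|A^kv|\ge cL^k$ for all $k$. Let $w_t=\omega_tv$, where the scalars $\omega_t$ are independent Student-t variables with $\nu$ degrees of freedom.

Consider a block of times $\tau,\dots,\tau+k$, and put $J=2(q/p)^{(2\varphi-1)k/\nu}$. After $u_\tau$ is chosen, draw an independent $\omega'$ from the equal mixture of the uniform laws on $[0,1]$ and $[J,2J]$. At each $t\in(\tau,\tau+k]$, toss an independent coin with success probability $p$. On success, report

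$$y_t=x_t+(\omega'-\omega_\tau)A^{t-\tau-1}v .$$

At all other times report $y_t=x_t$. Assumption 2.1 holds.

Condition on $\mathcal F_\tau$, the other disturbances and the controller's random numbers. Consider the map that exchanges $\omega_\tau$ with $\omega'$ and reverses all $k$ coins. By induction on time, it changes neither the measurements nor the inputs in the block. It changes $x_{\tau+k+1}$ by $(\omega'-\omega_\tau)A^kv$.

Take any outcome with $\omega_\tau\in[0,1]$, $\omega'\in[J,2J]$ and exactly $j=\lceil\varphi k\rceil$ successes. Either this outcome or its image has $|x_{\tau+k+1}|\ge cJL^k$. The outcome has density at least $cJ^{-1}p^jq^{k-j}$, and its image has density at least $cJ^{-\nu-1}q^jp^{k-j}$. The second bound is at least a constant times the first, because $(q/p)^{2j-k}\ge(J/2)^\nu$. Integrating over these outcomes gives

$$\mathbb P\big(|x_{\tau+k+1}|\ge cJL^k\mid\mathcal F_\tau\big)\ge c\binom kjp^jq^{k-j}\ge\frac{c\,e^{-kH}}{k+1}.\tag{9}$$

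Put $\Delta=\log\Theta>0$. By (8), $(JL^k)^\eta\ge e^{k(H+\Delta)}$, so $\mathbb E|x_{\tau+k+1}|^\eta\ge ce^{k\Delta}/(k+1)$.

Fill each interval $[2^m,2^{m+1})$ with as many disjoint blocks as fit, using $k=\lceil m\log2/(H+\Delta/2)\rceil$. The moments are then unbounded. Moreover, the lower bounds in (9) have an infinite sum over all blocks.

By the conditional Borel–Cantelli lemma [14], adapted events whose conditional probabilities have an infinite sum occur infinitely often almost surely. Each occurrence in the $m$th interval gives a time $t$ with $|x_t|^\eta/t\ge c\,2^{m\Delta/(2H+\Delta)}$. This tends to infinity with $m$. ∎

Lemma 5.2 and part (b) already settle known linear plants, which need not be fully actuated.

*Corollary 5.4:* Consider $x_{t+1}=Ax_t+Bu_t+w_t$ under Assumption 2.1, with $\eta\ge1$. Suppose that $(A,B)$ is known and stabilizable, that $A$ has spectral radius $L>1$, and that bounds on $|x_0|$ and $\sigma_0$ are known. If $\Theta<1$, a deterministic controller guarantees $\sup_t\mathbb E|x_t|^\eta<\infty$. If $\Theta>1$, no controller does.

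*Proof:* Suppose that $\Theta<1$. Choose a norm in which $\|A\|$ is so close to $L$ that the inequality persists with $\|A\|$ in place of $L$. Choose the unit so that $|x_0|\le1$ and $\sigma_0\le\sigma_*$. Apply Lemma 5.2 with $\mu_t(x)=Ax$, $\mathcal D_t=\mathbb R^n$, $s_t\equiv1$ and input $Bu_t$. It gives $\sup_t\|\hat x_t-x_t\|_\eta<\infty$. Take $u_t=F\hat x_t$ with $A+BF$ stable and use Minkowski's inequality. The converse follows from Theorem 5.1(b). ∎

## VI. Model Learning and Uncertainty Propagation

We return to unknown $g$ and the constants of Section V-A. The state is unbounded, so the model must be extended to ever larger balls before the state escapes from them. We first show that this succeeds with high probability from a good initial model. We then remove the need for such a model.

### A. Uncertainty Propagation

The controller aims at the next target:

$$u_t=r_{t+1}-\mu_t(\hat x_t).\tag{10}$$

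Call a nonnegative process $Z$ *tame* if, for a constant $D$,

$$\sup_{T\ge1}\frac1T\sum_{t<T}\mathbb EZ_t^{\eta_2}\le D,\qquad \mathbb E\sup_{T\ge1}\frac1T\sum_{t<T}Z_t^{\eta_1}\le D .$$

Tameness is preserved by sums, constant multiples, shifts by one step, and passing to a smaller process. By Lemma 5.3, a gain maps adapted tame processes to tame processes. In particular, $W$ is tame when $\sigma_0\le\sigma_*$: apply the gain whose only nonzero entries are $K_{t,1}=W_{t-1}$ to the constant process $1$.

*Lemma 6.1:* There is a constant $\varepsilon\in(0,\kappa/2]$ for which the following holds. Suppose that $|x_0|\le1$, that $\sigma_0\le\sigma_*$, and that $r_t,\delta_t$ are deterministic. Under (10), the process $X_t=|x_t-r_t|I_{t-1}$ satisfies

$$\|X_t\|_{\eta_3}\le C\sum_{k=1}^t\rho_1^k\delta_{t-k}\qquad(t\ge1)\tag{11}$$

for a constant $\rho_1<1$. If $\delta$ is tame, then so is $X$.

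*Proof:* On $\{I_t=1\}$,

$$|x_{t+1}-r_{t+1}|=|g(x_t)-\mu_t(\hat x_t)+w_t|\le(L+1)|\hat x_t-x_t|+s_t(x_t)+W_t .$$

By Lemma 5.2, it follows that

$$X_t\le\big(K'*(\delta+\varepsilon X)\big)_t\qquad(t\ge1),\tag{12}$$

where $K'_{t+1,k+1}=(L+3)W_tK_{t,k}$ and $K'_{t,0}=0$. This is a gain whose constants $C,\rho$ do not depend on $\varepsilon$.

Let $G_t=\sum_{k=1}^t\rho^k(\delta_{t-k}+\varepsilon\|X_{t-k}\|_{\eta_3})$. Then $\|X_t\|_{\eta_3}\le CG_t$ for $t\ge1$, and $X_0\le1$. Hence

$$G_{t+1}\le\rho(1+C\varepsilon)G_t+2\delta_t .$$

For small $\varepsilon$ this gives (11) with $\rho_1=(1+\rho)/2$.

If $\delta$ is tame, (11) and Young's convolution inequality give $\sum_{t<T}\mathbb EX_t^{\eta_2}\le CT$. Apply Lemma 5.3 to (12) with $(b,b')=(\eta_1,\eta_2)$:

$$\sum_{t<T}X_t^{\eta_1}\le1+C_12^{\eta_1}\sum_{t<T}\big(\delta_t^{\eta_1}+\varepsilon^{\eta_1}X_t^{\eta_1}\big)+\zeta T .$$

Choose $\varepsilon$ so that also $C_1(2\varepsilon)^{\eta_1}\le1/2$, and absorb the terms in $X$ on the left. ∎

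From now on $\varepsilon$ is fixed.

### B. Local Model Estimation

The Student-t posterior mean in [1] is linear in the observations, so one arbitrary outlier can move it arbitrarily far. We use a local majority rule instead, as in [16]. New states are probed close to states already learned, as in safe exploration [17].

Stage $j$ uses the radius $R=2^j$ and the step length $h=R^{1-\alpha}$. Fix points $z_0=0,z_1,\dots,z_m$ in $\mathbb B_{2R}$ such that consecutive points are within $h$ of each other, and every point of $\mathbb B_{2R}$ is within $\kappa\varepsilon R/(2L)$ of some $z_l$. Joining the points of a finite net by segments achieves this with $m\le CR^\alpha$.

---

**Algorithm 1: Control with Local Probing**

Given a model $\mu$ on $\mathbb B_{2^{j_0}}$, run stages $j=j_0,j_0+1,\dots$. Stage $j$ lasts $\lceil R^\beta\rceil$ steps. Use (3) and (10) throughout, with time counted from the start of the algorithm.

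1. Set $\hat g_0=\mu(0)$. Steps $R,2R,\dots,mj^2R$ of the stage are probes. The first $j^2$ probe $z_1$, the next $j^2$ probe $z_2$, and so on.
2. At a step that is not a probe, use $r_t=0$, $\mathcal D_t=\mathbb B_R$, $\mu_t=\mu$ and $\delta_t=1$.
3. At a probe of $z_l$, use $r_t=z_l$, $\mathcal D_t=\mathbb B(z_l,h)$, $\mu_t\equiv\hat g_{l-1}$ and $\delta_t=11Lh/\kappa$. Record $y_{t+1}-u_t$.
4. After the probes of $z_l$, let $\hat g_l$ be a record that lies within $6Lh$ of more than half of its $j^2$ records. If there is none, take the first record.
5. At the end of the stage, extend $\mu$ to $\mathbb B_{2R}\setminus\mathbb B_R$ by $\mu(x)=\hat g_l$, where $z_l$ is nearest to $x$.

---

Since $\beta>1+\alpha$, the probes and their records fit inside each stage when $j_0$ is large. We say that a run has a *good start* if

$$|x_0|\le1,\qquad |g(0)|\le1,\qquad \sigma_0\le\sigma_*,\qquad |g-\mu|\le\kappa\ \text{ on }\mathbb B_{2^{j_0}}.\tag{13}$$

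*Proposition 6.2:* There is a constant $j_0$ such that, after a good start, all local models are valid with probability at least $3/4$. Moreover, $(1+|x_t|+|u_t|)I_t$ is tame.

*Proof:* Call a probe at time $t$ spoiled if $|w_t|>h$ or $o_{t+1}=1$. We bound three events in stage $j$, with constants independent of $j_0$.

*1) At some step that is not a probe, $X_t>R$.* The sum of $\delta_t^{\eta_3}$ up to the end of the stage is at most $C(R^\beta+j^2R^\alpha h^{\eta_3})$. By (11) and the Young and Markov inequalities, the event has probability at most

$$C\big(R^{\beta-\eta_3}+j^2R^{-\alpha(\eta_3-1)}\big).$$

*2) At some probe, $X_t>h$.* Each probe follows at least $R-1$ steps with $\delta=1$, and all earlier values of $\delta$ are at most $CR$. Thus (11) gives $\|X_t\|_{\eta_3}\le C$ at probes. The event has probability at most $Cj^2R^\alpha/h=Cj^2R^{2\alpha-1}$.

*3) At least half of the probes of some $z_l$ are spoiled.* Given the past, a probe is spoiled with probability at most $p+h^{-\nu}$. For large $j_0$ this is at most $(p+1/2)/2<1/2$. By Azuma's inequality, the event has probability at most $CR^\alpha e^{-cj^2}$.

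All three bounds are summable in $j$. For the first, this uses $\eta_3>1$. Choose $j_0$ so that their total over $j\ge j_0$ is at most $1/4$, and so that $9Lh\le\kappa\varepsilon R/2$ in every stage.

Suppose that none of the events occurs. We prove validity by induction on time. If all earlier local models are valid, then $X_t=|x_t-r_t|$, so $x_t\in\mathcal D_t$.

An earlier unspoiled probe of $z_l$ gives a record within $Lh+h+1\le3Lh$ of $g(z_l)$. Such records form a majority, so each qualifies in step 4. Any record that qualifies is within $6Lh$ of one of them. Thus $|\hat g_l-g(z_l)|\le9Lh$ for each completed estimate. The same bound holds for $\hat g_0$.

At a probe, the model error on $\mathcal D_t$ is therefore at most $9Lh+2Lh=\kappa\delta_t$. The extension in step 5 has error at most $9Lh+\kappa\varepsilon R/2\le\kappa\varepsilon|x|$. Together with (13), this completes the induction.

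Finally, the probes up to the end of stage $j$ contribute at most $Cj^2R^{\alpha+\eta_2}\le CR^\beta$ to $\sum_t(|r_t|+\delta_t)^{\eta_2}$. Each stage after the first begins after at least $(R/2)^\beta$ steps. Hence $|r|$ and $\delta$ are tame, and so is $X$ by Lemma 6.1. By (1),

$$(1+|x_t|+|u_t|)I_t\le2+(L+1)(|r_t|+X_t)+|r_{t+1}|+X_{t+1}+W_t ,$$

and the right side is tame. ∎

### C. Cost Monitoring without a Model

A run with a bad start may have to be abandoned. Averaging $|y_t|^\eta$ would cause false alarms, and $\hat x_t$ cannot be trusted when the model is wrong. We therefore construct an observable substitute for the cost that needs no model.

For integers $\tau,\ell\ge0$, define a curve and its evidence by

$$\gamma_i=e^\ell\Lambda^{i-\tau},\qquad E_i=\sum_{l=\tau+1}^i\big(2\cdot\mathbf 1\{|y_l|>\gamma_l\}-1\big),\qquad i\ge\tau .$$

The curve is *confirmed at time $t\ge\tau$* if

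$$E_t=\max_{\tau\le i\le t}E_i\qquad\text{and}\qquad e^\ell\le(1+|u_\tau|)\,e^{aE_t}.\tag{14}$$

Only finitely many curves are confirmed at any time. Let $M_t$ be the largest of $1+|u_t|$ and their values $\gamma_t$.

*Lemma 6.3:* The following statements hold for any controller.

(i) If $\sigma_0\le1$, then $M\le K*(1+|x|+|u|)$ for a gain $K$.

(ii) For any $\sigma_0$, there is a gain $\tilde K$ with $|x_t|\le(\tilde K*M)_t$ for all $t\ge1$. Its constants may also depend on $\sigma_0$, $|g(0)|$ and $|x_0|$.

*Proof:* (i) Put $K_{t,k}=\Lambda^ke^{aN}\mathbf 1\{N\ge0\}$, where $N=N_{t-k,t}$. Since $\nu'\theta\ge\eta_3$, (4) gives $\mathbb E[K_{t,k}^{\eta_3}\mid\mathcal F_{t-k}]\le(\Lambda^{\eta_3}\chi(\theta))^k$. So $K$ is a gain. The entry $K_{t,0}=1$ accounts for the term $1+|u_t|$.

Let a curve be confirmed at $t$. Whenever $\gamma_l\ge1+|x_l|$, only an outlier can satisfy $|y_l|>\gamma_l$. If there is a last $i\in(\tau,t]$ with $\gamma_i<1+|x_i|$, then

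$$N_{i,t}\ge E_t-E_i\ge0,\qquad \gamma_t\le\Lambda^{t-i}(1+|x_i|).$$

If there is no such $i$, then $N_{\tau,t}\ge E_t\ge0$, and (14) gives $\gamma_t\le\Lambda^{t-\tau}e^{aN_{\tau,t}}(1+|u_\tau|)$. Both cases prove (i).

(ii) Let $c_0=2+\sigma_0$ and $U_i=C_*(1+|u_i|)W_i$, where

$$C_*=\max\Big\{\frac{(2+|g(0)|)\Lambda}{\Lambda-L},\ \ L|x_0|+|g(0)|+2,\ \ c_0\Lambda^2,\ \ e^a\Big\}.$$

From $|x_{i+1}|\le L|x_i|+|g(0)|+|u_i|+|w_i|$ we obtain

$$|x_{i+1}|\le\max\{\Lambda|x_i|,U_i\},\qquad |x_1|\le U_0.\tag{15}$$

Fix $t\ge1$. Go backwards from $i=t-1$ and stop at the first index $\tau$ with $|x_t|\Lambda^{\tau+1-t}\le U_\tau$. Backward induction with (15) shows that we stop at some $\tau\ge0$, and that

$$|x_i|\ge|x_t|\Lambda^{i-t}\qquad(\tau<i\le t).\tag{16}$$

Write $k=t-\tau$. The stopping rule gives $|x_t|\le C_*W_\tau\Lambda^kM_\tau$. We claim that at least one of the following holds:

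$$C_*W_\tau e^{aN_{\tau,t}}\ge1;\tag{17a}$$

$$N_{i,t}\ge0\ \text{ and }\ |x_t|\le e\,c_0\Lambda^{t-i}M_i\quad\text{for some }i\in[\tau,t].\tag{17b}$$

If $k=1$, then (17a) holds because $C_*\ge e^a$.

If $k\ge2$, we did not stop at $\tau+1$, so $|x_t|\Lambda^{-k}>C_*/\Lambda^2\ge c_0$. Take the curve that starts at $\tau$ with $\ell=\lfloor\log(|x_t|\Lambda^{-k}/c_0)\rfloor\ge0$. Then $|x_t|\le e\,c_0\gamma_t$ and $e^\ell\le U_\tau$. By (16), $|x_i|\ge c_0\gamma_i$ on $(\tau,t]$. Every measurement there that is not an outlier therefore satisfies $|y_i|>\gamma_i$. Consequently $E_t-E_i\ge-N_{i,t}$ for all $i\in[\tau,t]$.

Let $i$ maximize $E_i$ over $[\tau,t]$. If the curve is confirmed at $i$, then $M_i\ge\gamma_i$ and $N_{i,t}\ge E_i-E_t\ge0$, which is (17b). Otherwise the second condition in (14) fails at $i$, and

$$U_\tau\ge e^\ell>(1+|u_\tau|)e^{aE_i}\ge(1+|u_\tau|)e^{aE_t}\ge(1+|u_\tau|)e^{-aN_{\tau,t}},$$

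which is (17a).

The claim proves $|x_t|\le(\tilde K*M)_t$ for

$$\tilde K_{t,k}=e\,c_0\Lambda^k\mathbf 1\{N\ge0\}+C_*\Lambda^kW_{t-k}\mathbf 1\{k\ge1,\ C_*W_{t-k}e^{aN}\ge1\},\qquad N=N_{t-k,t}.$$

The first term is a gain by the moment bound in (i), which holds for any $\sigma_0$. In the second, bound the indicator by $(C_*W_{t-k}e^{aN})^{\nu'(1-\theta)}$. Since $\eta_3+\nu'(1-\theta)\le\nu'<\nu$, (4) bounds its conditional $\eta_3$th moment by $C(\Lambda^{\eta_3}\chi(1-\theta))^k$. By (5), this term is also a gain. ∎

### D. Control Policy

The final controller changes its initial model whenever the monitor objects, a principle taken from switching adaptive control [18].

Partition $\mathbb B_{2^{j_0}}$ into finitely many cells of diameter at most $\kappa/(2L)$. A *random model* is constant on each cell, and the vector of all its values has a standard multivariate Student-t law. It is thus a sample path of a Student-t process. We use only that this law has a density bounded below on compact sets.

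---

**Algorithm 2: Monitored Restarts**

For runs $i=1,2,\dots$:

1. Read the current measurement $y$ and set $\sigma=2^i+|y|$, in the original units. Use $\sigma$ as the unit of length, discard all earlier data, and reset the clock.
2. Draw a random model and start Algorithm 1.
3. Raise an alarm at the first $t$ with $\sum_{l=0}^tM_l^{\eta_1}>\Gamma(t+1)$. Begin the next run at the following step.

---

*Proof of Theorem 5.1(a):* We first choose $\Gamma$. After a good start, Proposition 6.2 and Lemmas 5.3 and 6.3(i) show that $M_tI_t$ is tame. By Markov's inequality, there is a constant $\Gamma$ such that

$$\mathbb P\Big(\sup_{T\ge1}\frac1T\sum_{t<T}(M_tI_t)^{\eta_1}>\Gamma\Big)\le\frac14 .$$

All local models are valid with probability at least $3/4$. Hence a run with a good start never ends, with conditional probability at least $1/2$.

Next we show that there are finitely many runs. Let $i\ge2$ satisfy $2^i\ge\max\{|g(0)|,\sigma_0/\sigma_*\}$ in the original units, and condition on the past at the preceding alarm. With probability at least $q$, the first measurement of run $i$ is not an outlier. The first three conditions of (13) then hold in the new unit.

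In that unit, $|g|\le1+L2^{j_0}$ on $\mathbb B_{2^{j_0}}$. So, with probability at least a constant $\pi_0>0$, the random model is within $\kappa/2$ of $g$ at a fixed point of every cell. This gives the last condition of (13). Every run with large index therefore lasts forever with conditional probability at least $q\pi_0/2$. Almost surely, some run lasts forever.

That run need not have had a good start. Fix any run and condition on its initial $\sigma$-field. Let $Z_t=M_t$ if no alarm has occurred up to and including time $t$, and $Z_t=0$ otherwise. Then $Z$ is adapted, takes values in $\{0\}\cup[1,\infty)$, and satisfies

$$\sum_{t<T}Z_t^{\eta}\le\sum_{t<T}Z_t^{\eta_1}\le\Gamma T .$$

Lemma 5.3 with $(b,b')=(\eta,\eta_1)$ gives $\sum_{t<T}(\tilde K*Z)_t^\eta=O(T)$ almost surely. If the run never ends, then $Z=M$, and Lemma 6.3(ii) gives $\sum_{t<T}|x_t|^\eta=O(T)$.

There are countably many runs, so this holds almost surely for the one that lasts forever. The earlier runs contribute a finite sum. ∎

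## VII. Examples

For quadratic cost and $\nu\ge4$, the condition $\Theta<1$ reads

$$4p(1-p)L^4<1 .$$

In this range the tail of the disturbance does not affect the threshold. For $2<\nu<4$ the two kinds of outliers interact, and the critical $L$ decreases to $1$ as $\nu$ decreases to $2$. Table I evaluates (2).

| $p$ | $\nu=2.5$ | $\nu=3$ | $\nu\ge4$ | Flagged losses |
|---|---|---|---|---|
| 0.01 | 1.54 | 1.96 | 2.24 | 10.00 |
| 0.05 | 1.27 | 1.43 | 1.51 | 4.47 |
| 0.20 | 1.07 | 1.10 | 1.12 | 2.24 |

TABLE I: Critical $L$ for $\eta=2$. The last column is the value $p^{-1/2}$ for a known scalar plant with Gaussian noise and flagged measurement losses [8].

Suppose that the 20% outlier rate simulated in [1] affects the feedback sensor, and that outlier values are worst-case. Then an expansion of 12% per step already rules out a bounded average quadratic cost, even with a perfect model.

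## VIII. Conclusion

For fully actuated Lipschitz systems and moments of order $\eta\ge1$, we located the threshold for stabilization under arbitrary sensor outliers and disturbances with Student-t tails. Below it, a Student-t trajectory estimator, local probing and a model-free monitor stabilize every such system from one trajectory. Above it, exact knowledge of a linear plant does not suffice.

For unknown dynamics the guarantee is asymptotic. The bound on the average cost is random, and the transient can be very large. The boundary $\Theta=1$, moments below one, and unknown underactuated systems remain open.
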